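\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\X{\mathcal{X}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\u{\mathbf{u}}
\def\g{\mathbf{g}}
\def\xh{\widehat{\mathbf{x}}}
\def\Gm{\widehat{G}_{\max}}
\def\Lm{\widehat{L}_{\max}}
\def\Reg{\textnormal{\textsc{Reg}}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand\inner[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{myThm}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myCor}{Corollary}
\theoremstyle{definition}
\newtheorem{myAssum}{Assumption}
\newtheorem{myRemark}{Remark}

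\title{A Short Proof of Universal Gradient-Variation Regret\\ under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Zhao and Zhou (2024) showed that, under generalized smoothness, one online algorithm attains $\O(\sqrt{V_T})$ regret for convex losses and $\O(\frac1\lambda\log V_T)$ regret for $\lambda$-strongly convex losses, up to $\log\log T$ factors. Here $V_T$ is the gradient variation, and the curvature, Lipschitz and smoothness constants are unknown. Their proof requires a new second-order expert algorithm with clipping, inputs of two kinds, and a fixed-point computation in every round. We give a short, self-contained proof that uses none of these. We run optimistic Hedge on the true function values and increase its temperature by the observed mixability gap of the averaged decision. The meta-regret is at most a multiple of the final temperature. One variance estimate shows that the temperature is always $\O(\sqrt{V_T})$, and that it is bounded under strong convexity. The same tuning rule handles all base-learners at once. The resulting algorithm needs neither the link function nor a lower bound on the losses, and the $\log\log T$ factors disappear.
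\end{abstract}

\section{Introduction}
\label{sec:intro}
Online convex optimization (OCO) is a repeated game on a compact convex set $\X\subseteq\R^d$. In round $t\in[T]$ the learner picks $\x_t\in\X$, after which a convex loss $f_t$ is disclosed. The learner is judged by the \emph{regret}
\begin{equation}
\Reg_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\X}\sum_{t=1}^T f_t(\x).
\end{equation}
The worst-case rates are $\O(\sqrt T)$ for convex losses and $\O(\frac1\lambda\log T)$ for $\lambda$-strongly convex ones \citep{zinkevich,hak}. For smooth losses, a line of work begun by \citet{chiang} replaces $T$ in these rates with the \emph{gradient variation}
\begin{equation}
V_T=\sum_{t=2}^T\sup_{\x\in\X}\norm{\nabla f_t(\x)-\nabla f_{t-1}(\x)}^2 .
\end{equation}

\citet{xie} carried this theory over to \emph{generalized smoothness} \citep{zhang20,li}, where the Hessian is bounded only by a function of the gradient norm and no Lipschitz constant is known. Their main theorem (Theorem~4 there) is a \emph{universal} guarantee. For losses with a known lower bound, a single algorithm with $\O(\log T)$ oracle calls per round, which is not told the curvature, achieves
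\begin{equation}
\label{eq:target}
\Reg_T\le
\begin{cases}
\O\big(\sqrt{V_T}\cdot\log(B_T+\log T)\big), & \text{convex},\\[1mm]
\O\big(\frac1\lambda\log V_T+\frac1\lambda\Gm^2\log^2(B_T+\log T)\big), & \lambda\text{-strongly convex},\ \lambda\in[\frac1T,1].
\end{cases}
\end{equation}
Here $B_T=\O(B_0+D\max_t\sup_\x\norm{\nabla f_t(\x)-\nabla f_{t-1}(\x)})$, where $B_0$ is an input and $D$ bounds the diameter of $\X$. The symbols $\Gm$ and $\Lm$ denote the Lipschitz and smoothness constants along the trajectory. The $\O(\cdot)$ hides factors depending on $D$ and $\Gm$, as well as additive terms such as $\Lm D^2$.

The hard part of their proof is the meta-algorithm that combines the base-learners, since it has to be optimistic, second-order and Lipschitz-adaptive together. The simpler universal methods found for \emph{global} smoothness \citep{yan24,yu} also rest on the regret theorem of an optimistic second-order expert algorithm. This raises the question of \emph{whether such an expert algorithm is needed at all.}

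We show that it is not. Exponential weights with a single learning rate suffice, provided the rate is tuned as in AdaHedge \citep{adahedge} and the tuning uses the loss of the \emph{averaged decision}. The reason is that two quantities scale with the variance of the base-learners' decisions. One is the cost of the Hedge update, because $f_t-f_{t-1}$ is Lipschitz. The other is the gain from averaging, because $f_t$ is strongly convex. Once the learning rate is small enough, the gain covers the cost and the rate stops changing. Tuning the base-learners by their own observed gaps gives one base-level analysis for both function classes.

Our Theorem~\ref{thm:main} implies \eqref{eq:target} with fewer assumptions, the same number of base-learners, and the same order of oracle calls and projections. Its proof relies on no result beyond textbook calculus and convexity. What we reprove is that \eqref{eq:target} is attainable in this model. Our algorithm differs from that of \citet{xie}, and we make no claim about their particular updates or their stand-alone expert bound.

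Section~\ref{sec:base} gives the setup and the base-learner. Section~\ref{sec:universal} gives the meta-algorithm and the main theorem, and Section~\ref{sec:app} gives an application. Appendix~\ref{app:related} discusses related work and the origin of each ingredient. The whole proof of the main theorem is in Appendices~\ref{app:base} and~\ref{app:universal}.

\section{Gradient-Variation Regret with Known Curvature}
\label{sec:base}
This section fixes the model and presents one learner for both convex and strongly convex losses.

\subsection{Problem Setup: Assumptions and Trajectory Constants}
\label{subsec:setup}
Norms are Euclidean, $[a]_+=\max\{a,0\}$, $f_0=0$ and $T\ge2$. For $\lambda\ge0$, we call $f$ \emph{$\lambda$-strongly convex} if $f(\y)\ge f(\x)+\inner{\nabla f(\x)}{\y-\x}+\frac\lambda2\norm{\y-\x}^2$ on $\X$. The case $\lambda=0$ is plain convexity.

\begin{myAssum}[generalized smoothness]
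\label{as:smooth}
Each $f_t$ is $\ell_t$-smooth. That is, $f_t$ is twice differentiable on an open set containing $\X$ and satisfies $\norm{\nabla^2f_t(\x)}\le\ell_t(\norm{\nabla f_t(\x)})$ there, for a non-decreasing link function $\ell_t:[0,\infty)\to(0,\infty)$.
\end{myAssum}

\begin{myAssum}[bounded domain]
\label{as:domain}
The set $\X$ is non-empty, closed and convex, and its diameter is at most a known $D>0$.
\end{myAssum}

As in \citet{xie}, the learner may evaluate $f_t$ and $\nabla f_t$ at points of $\X$ after submitting $\x_t$. Their learner also evaluates $\ell_t$, while ours does not.

Each base-learner $i$ will keep decisions $\x_{t,i}$ and intermediate points $\xh_{t,i}$. The trajectory constants are
\begin{align*}
\Gm&=\max_{t\in[T],\,i}\ \max\big\{\norm{\nabla f_t(\x_{t,i})},\ \norm{\nabla f_{t-1}(\x_{t,i})},\ \norm{\nabla f_{t-1}(\xh_{t,i})}\big\},\\
\Lm&=\max_{2\le t\le T,\,i}\ \ell_{t-1}\big(2\norm{\nabla f_{t-1}(\xh_{t,i})}\big).
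\end{align*}
The algorithms use an arbitrary initial value $\varepsilon>0$, whose only purpose is to avoid division by zero. For $2\le t\le T$ we put
\begin{equation}
\label{eq:vt}
v_t=\min\Big\{2\Gm,\ \sup_{\x\in\X}\norm{\nabla f_t(\x)-\nabla f_{t-1}(\x)}\Big\},
\qquad \Gamma=\max_{2\le t\le T}v_t ,
\end{equation}
so that $\sum_{t=2}^T v_t^2\le V_T$ and $\Gamma\le2\Gm$. Our bounds are stated in terms of
\begin{equation}
C=\varepsilon+\Lm D^2+2\Gm D,
\qquad
\Lambda_T=\Gamma^2\Big(2+\ln\Big(1+\frac{V_T}{\Gamma^2}\Big)\Big),
\end{equation}
with $\Lambda_T=0$ if $\Gamma=0$. Thus $C$ is an additive constant and $\Lambda_T$ is the $\log V_T$ term. The quantities $\Gm,\Lm,v_t,\Gamma,C,\Lambda_T$ appear only in the analysis.

\subsection{Base-Learner and Regret Guarantee}
We drop the index $i$ for now. The base-learner is optimistic gradient descent \citep{chiang,rs} with a curvature parameter $\mu\ge0$. Following \citet{xie}, we evaluate the optimism at the intermediate point. Start from any $\xh_1\in\X$ and $b_1=\varepsilon$. With $M_t=\nabla f_{t-1}(\xh_t)$, $\g_t=\nabla f_t(\x_t)$ and the inverse step size $w_t=\mu(t-1)+2b_t/D^2$, set
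\begin{align}
\x_t&=\argmin_{\x\in\X}\Big\{\inner{M_t}{\x}+\frac{w_t}2\norm{\x-\xh_t}^2\Big\},\label{eq:x}\\
\xh_{t+1}&=\argmin_{\x\in\X}\Big\{\inner{\g_t}{\x}+\frac\mu2\norm{\x-\x_t}^2+\frac{w_t}2\norm{\x-\xh_t}^2\Big\}.\label{eq:xh}
\end{align}
Each step is one Euclidean projection. The number $b_t$ accumulates the observed error term, or \emph{gap}, of the usual one-step regret inequality:
\begin{equation}
\label{eq:b}
b_{t+1}=b_t+\delta_t,\quad
\delta_t=\Big[\inner{\g_t-M_t}{\x_t-\xh_{t+1}}-\frac{w_t}2\big(\norm{\x_t-\xh_t}^2+\norm{\x_t-\xh_{t+1}}^2\big)\Big]_+ .
\end{equation}

This choice makes the regret at most $2b_{T+1}$. There is therefore nothing to prove while $b_t<\Lm D^2$. Once $b_t$ passes this level, the steps are short enough for smoothness to hold locally, although the learner has never estimated it.

\begin{myThm}
\label{thm:base}
Under Assumptions~\ref{as:smooth} and~\ref{as:domain}, let all losses be $\mu$-strongly convex, where $\mu\ge0$. The learner \eqref{eq:x}--\eqref{eq:b} satisfies
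\[
\Reg_T\le2C+2D\sqrt{2V_T},\qquad\text{and, if }\mu>0,\qquad \Reg_T\le2C+\frac{2\Lambda_T}{\mu}.
\]
\end{myThm}

These are the rates of Theorems~1 and~2 of \citet{xie}. The proof is in Appendix~\ref{app:base}.

\section{Universal Gradient-Variation Regret}
\label{sec:universal}
We now remove the knowledge of the curvature. As usual, we run $N$ base-learners with different values of $\mu$ and submit $\x_t=\sum_ip_{t,i}\x_{t,i}$, with weights chosen by a meta-algorithm. Let $S_{t,i}=\sum_{s=1}^tf_s(\x_{s,i})$. For every $i$,
\begin{equation}
\label{eq:decomp}
\Reg_T=\underbrace{\sum_{t=1}^Tf_t(\x_t)-S_{T,i}}_{\text{meta-regret}}
+\underbrace{S_{T,i}-\min_{\x\in\X}\sum_{t=1}^Tf_t(\x)}_{\text{base-regret}} .
\end{equation}

\subsection{Reviewing Earlier Proofs}
The standard treatment of the meta-regret is due to \citet{zhang22}. They feed the linearized regrets $r_{t,i}=\inner{\nabla f_t(\x_t)}{\x_t-\x_{t,i}}$ to Adapt-ML-Prod \citep{gaillard}, whose regret against expert $i$ is of order $(\sum_tr_{t,i}^2)^{1/2}$. Strong convexity contributes $-\frac\lambda2\sum_t\norm{\x_t-\x_{t,i}}^2$, which cancels this up to a constant. The negative term refers to one particular expert, so the regret bound must do the same. Adapt-ML-Prod achieves this with a separate learning rate for each expert.

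\citet{xie} follow this route and add three devices. To obtain $\sqrt{V_T}$, they use function values for the convex expert, while keeping linearized regrets for the others. To cope with the unknown Lipschitz constant, they add clipping \citep{cutkosky} to optimistic Adapt-ML-Prod \citep{wei} and redo its analysis with new learning rates. Finally, their optimism depends on the weights that it determines. They solve for it by binary search, which is why they need a lower bound on the losses.

\citet{yan24} and \citet{yu} give simple ways to produce $V_T$ under global smoothness, through negative Bregman terms and a movement penalty, respectively. Their methods need only the gradient at the submitted decision, and they also cover exp-concave losses. Both still invoke optimistic Adapt-ML-Prod, tuned with a known gradient bound. They therefore do not give \eqref{eq:target} as they stand.

\subsection{Main Idea: Comparing Two Variances}
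We do not linearize. Fix a round, let $X$ equal $\x_{t,i}$ with probability $p_{t,i}$, and let $\sigma^2=\E\norm{X-\x_t}^2$. Consider optimistic Hedge at temperature (inverse learning rate) $\tau$, with losses $f_t(\x_{t,i})$ and optimism $f_{t-1}(\x_{t,i})$. Its usual analysis charges about $\mathrm{Var}[(f_t-f_{t-1})(X)]/\tau$ for the round. Playing the mean of $X$ earns back the gap in Jensen's inequality. These two quantities satisfy
\[
\frac{\mathrm{Var}[(f_t-f_{t-1})(X)]}{\tau}\le\frac{v_t^2}{\tau}\,\sigma^2,
\qquad
\E f_t(X)-f_t(\x_t)\ge\frac\lambda2\,\sigma^2 .
\]
Neither refers to a particular expert, so one temperature serves all experts. We increase the temperature by the net charge. It then grows at most like $D\sqrt{V_T}$, and it stops near $\Gamma^2/\lambda$ if $\lambda>0$. Moreover, the exact charge is at most $v_tD$ at \emph{every} temperature, so an unexpectedly large loss needs no clipping. Table~\ref{tab} summarizes what changes.

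\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:target}.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{xie} & This paper\\
\midrule
Meta-algorithm & clipped Prod, $N$ learning rates & Hedge, one learning rate\\
Meta-level inputs & function values and linearized regrets & function values\\
Meta-level optimism & fixed point, found by binary search & explicit\\
Base-level analyses & two & one\\
Side information & $D$, $T$, $B_0$, $\ell_t$, lower bound on $f_t$ & $D$, $T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Self-Tuned Hedge as the Meta-Algorithm}
Fix a probability vector $\pi$ on $[N]$ with positive entries, and define the soft minimum
\[
\Phi_t(\tau)=-\tau\ln\sum_{i=1}^N\pi_i\,e^{-S_{t,i}/\tau},\qquad\tau>0 .
\]
Starting from $\tau_1=\varepsilon$, the meta-algorithm plays
\begin{equation}
\label{eq:p}
\x_t=\sum_{i=1}^Np_{t,i}\x_{t,i},\qquad p_{t,i}\propto\pi_i\exp\Big(-\frac{S_{t-1,i}+f_{t-1}(\x_{t,i})}{\tau_t}\Big),
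\end{equation}
and then updates
\begin{equation}
\label{eq:tau}
\tau_{t+1}=\tau_t+\gamma_t,\qquad\gamma_t=\big[f_t(\x_t)+\Phi_{t-1}(\tau_t)-\Phi_t(\tau_t)\big]_+ .
\end{equation}
Its guarantee, proved in Appendix~\ref{app:meta}, does not use smoothness.

\begin{myThm}
\label{thm:meta}
Under Assumption~\ref{as:domain}, let all losses be differentiable and $\lambda$-strongly convex, where $\lambda\ge0$. Suppose that all base-learners make the same first decision. Then \eqref{eq:p}--\eqref{eq:tau} ensure, for every $i\in[N]$,
\[
\sum_{t=1}^Tf_t(\x_t)-S_{T,i}\le\Big(1+\ln\frac1{\pi_i}\Big)\tau_{T+1}.
\]
Moreover, $\tau_{T+1}\le\varepsilon+D\sqrt{3V_T}$. If $\lambda>0$, then also $\tau_{T+1}\le\varepsilon+2\Gamma D+2\Gamma^2/\lambda$.
\end{myThm}

\subsection{Overall Algorithm and Main Theorem}
Algorithm~\ref{alg} puts the two levels together. Each round takes $2N$ gradients, $2N+1$ function values and $2N$ projections.

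\begin{algorithm}[t]
\caption{Universal Online Learning with Gap Tuning}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE diameter bound $D$, horizon $T$, any $\varepsilon>0$ (for instance $1/T$).
\STATE Set $N=\lceil\log_2T\rceil+1$, $\mu_1=0$, and $\mu_i=2^{1-i}$ for $2\le i\le N$.
\STATE Set $\pi_i=\frac1{i(i+1)}$ for $i<N$ and $\pi_N=\frac1N$.
\STATE Start base-learner $i$ with $\mu=\mu_i$, using the same initial point for all $i\in[N]$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Compute each $\x_{t,i}$ by \eqref{eq:x}, and submit $\x_t$ given by \eqref{eq:p}.
\STATE Receive $f_t$. Update each base-learner by \eqref{eq:xh}--\eqref{eq:b} with its own gradient $\nabla f_t(\x_{t,i})$.
\STATE Update the temperature by \eqref{eq:tau}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{myThm}
\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:domain}, Algorithm~\ref{alg} simultaneously satisfies
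\[
\Reg_T\le
\begin{cases}
6D\sqrt{V_T}+4C, & \text{convex},\\[1mm]
\dfrac{4\Lambda_T}{\lambda}+K_\lambda\Big(\dfrac{2\Gamma^2}{\lambda}+2\Gamma D+\varepsilon\Big)+2C, & \lambda\text{-strongly convex},\ \lambda\in[\frac1T,1],
\end{cases}
\]
where $K_\lambda=1+2\ln\log_2(8/\lambda)$.
\end{myThm}

The proof, in Appendix~\ref{app:main}, adds the bounds of Theorems~\ref{thm:base} and~\ref{thm:meta}.

\begin{myRemark}[Theorem~\ref{thm:main} implies \eqref{eq:target}]
Take $\varepsilon=1/T$. The convex case is immediate. In the strongly convex case, $\Gamma\le2\Gm$ gives $\Lambda_T=\O((1+\Gm^2)\log(2+V_T))$. From $\lambda\ge1/T$ we get $K_\lambda=\O(\log\log T)$ and $K_\lambda\varepsilon=\O(1)$. Finally, $2K_\lambda\Gamma D\le K_\lambda^2\Gamma^2/\lambda+\lambda D^2$. The remaining additive terms $\Lm D^2$, $\Gm D$ and $\lambda D^2$ are also hidden in \eqref{eq:target}; see Appendix~B of \citet{xie}.
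\end{myRemark}

\begin{myRemark}[no iterated logarithm]
Treat $D$, $\Gm$, $\Lm$ and $\varepsilon$ as constants. For strongly convex losses both bounds of Theorem~\ref{thm:main} apply. If $1/\lambda\ge\sqrt{V_T}$, the first is $\O(1/\lambda)$. Otherwise $K_\lambda=\O(\log(2+V_T))$ in the second. The rates for the two classes are therefore $\O(1+\sqrt{V_T})$ and $\O(\frac1\lambda\log(2+V_T))$, with no further dependence on $T$.
\end{myRemark}

\section{Application: The Stochastically Extended Adversarial Model}
\label{sec:app}
In the model of \citet{sachs}, $f_t$ is drawn from a distribution that may change over time and has mean $F_t$. Measure the noise and the drift by
\[
a_t=\sup_{\x\in\X}\norm{\nabla f_t(\x)-\nabla F_t(\x)}^2,\qquad
c_t=\sup_{\x\in\X}\norm{\nabla F_t(\x)-\nabla F_{t-1}(\x)}^2,
\]
with $c_1=0$. Let $A=\E\sum_t(a_t+c_t)$ and $A_{\max}=\E[\max_ta_t+\max_tc_t]$. The counterpart of Corollary~1 of \citet{xie} is the following, proved in Appendix~\ref{app:sea}.

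\begin{myCor}
\label{cor:sea}
Suppose that the hypotheses of either case of Theorem~\ref{thm:main} hold almost surely, and that $A$ and $\E C$ are finite. Then $\E[\Reg_T]$ obeys the corresponding bound with $V_T$, $\Gamma^2$ and $C$ replaced by $6A$, $6A_{\max}$ and $\E C$.
\end{myCor}

\section{Conclusion}
Universal gradient-variation regret under generalized smoothness follows from one rule used twice: increase the regularization by the observed gap. At the base level the rule replaces smoothness estimation, and at the meta level it replaces the second-order expert algorithm. Like the original proof, ours makes $\O(\log T)$ queries per round and does not treat exp-concave losses. We do not know whether it extends to those losses or to one-gradient feedback.

\appendix

\section{Related Work}
\label{app:related}

\subsection{Universal Online Learning}
Universal methods go back to MetaGrad \citep{metagrad}. Gradient-variation versions under global smoothness were developed by \citet{zhang22}, \citet{yan23,yan24}, \citet{unigrad} and \citet{yu}. \citet{xie26} adapt to unknown Lipschitz and smoothness constants for interval regret, with another Lipschitz-adaptive meta-algorithm. \citet{asgari} and \citet{yang} obtain universality without an ensemble, but their main bounds depend on $T$ or on the gradient norms, not on $V_T$. The original argument of \citet{xie} is the only earlier proof of \eqref{eq:target} under generalized smoothness that we know.

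\subsection{Origins of the Ingredients}
Tuning Hedge by its cumulative mixability gap is AdaHedge \citep{adahedge}. Step~1 and the squaring argument in Appendix~\ref{app:meta} follow its analysis. The principle was extended to other regularizers by \citet{op} and \citet{oh}, and \citet{rodomanov} use a closely related step size for smooth optimization. Optimistic exponential weights are a case of the framework of \citet{rs}. It is classical that averaging gives constant regret for curved losses when the learning rate is set from the curvature \citep{kw}. \citet{hoeven} exploit the negative variance term that strong convexity provides.

Bounding differences of $f_t-f_{t-1}$ by the mean value theorem is taken from \citet{xie}, who credit \citet{bai}. Lemma~\ref{lem:local} is due to \citet{li}. Splitting the rounds at the moment the step size falls below the inverse smoothness is a known device \citep{kavis}, and \citet{holder} obtain the convex gradient-variation bound without knowing the global smoothness constant. The splitting of the harmonic sum in Appendix~\ref{app:base} follows \citet{chen}.

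Our contribution is the estimate \eqref{eq:key}, together with the observation that gap tuning turns it into a universal and Lipschitz-adaptive guarantee. Every borrowed step is proved again below.

\section{Proofs for Section~\ref{sec:base}}
\label{app:base}

\subsection{Local Smoothness}
\begin{myLemma}
\label{lem:local}
Let $f$ be $\ell$-smooth, let $\x,\y\in\X$, and put $G=\norm{\nabla f(\y)}$. If $\norm{\x-\y}\le G/\ell(2G)$, then $\norm{\nabla f(\x)-\nabla f(\y)}\le\ell(2G)\norm{\x-\y}$.
\end{myLemma}
\begin{proof}
We may assume $G>0$. Let $\z$ be the first point of the segment from $\y$ to $\x$ at which $\norm{\nabla f}=2G$, or $\z=\x$ if there is none. On $[\y,\z]$ the Hessian has norm at most $\ell(2G)$, so $\norm{\nabla f(\z)-\nabla f(\y)}\le\ell(2G)\norm{\z-\y}$. If $\z\ne\x$, the left side is at least $G$ and the right side is less than $G$. Hence $\z=\x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:base}}
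\begin{proof}
Write $r_t=\norm{\x_t-\xh_t}$ and $s_t=\norm{\x_t-\xh_{t+1}}$, and fix $\u\in\X$.

\emph{Step 1: the regret is at most $2b_{T+1}$.}
The objectives in \eqref{eq:x} and \eqref{eq:xh} are $w_t$- and $(w_t+\mu)$-strongly convex. Comparing their minimizers with $\xh_{t+1}$ and $\u$, respectively, and dropping a term $-\frac\mu2s_t^2$, we get
\begin{align*}
\inner{M_t}{\x_t-\xh_{t+1}}&\le\tfrac{w_t}2\big(\norm{\xh_{t+1}-\xh_t}^2-r_t^2-s_t^2\big),\\
\inner{\g_t}{\xh_{t+1}-\u}-\tfrac\mu2\norm{\u-\x_t}^2&\le\tfrac{w_t}2\big(\norm{\u-\xh_t}^2-\norm{\xh_{t+1}-\xh_t}^2\big)-\tfrac{w_t+\mu}2\norm{\u-\xh_{t+1}}^2 .
\end{align*}
Add the two lines, and add $\inner{\g_t-M_t}{\x_t-\xh_{t+1}}$ to both sides. The left side becomes $\inner{\g_t}{\x_t-\u}-\frac\mu2\norm{\u-\x_t}^2$, which is at least $f_t(\x_t)-f_t(\u)$. Therefore
\begin{align*}
f_t(\x_t)-f_t(\u)&\le\delta_t+\tfrac{w_t}2\norm{\u-\xh_t}^2-\tfrac{w_t+\mu}2\norm{\u-\xh_{t+1}}^2\\
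&\le2\delta_t+\tfrac{w_t}2\norm{\u-\xh_t}^2-\tfrac{w_{t+1}}2\norm{\u-\xh_{t+1}}^2,
\end{align*}
because $w_{t+1}=w_t+\mu+2\delta_t/D^2$. Summing over $t$ gives $\Reg_T\le\varepsilon+2\sum_t\delta_t\le2b_{T+1}$.

\emph{Step 2: the gap of one round.}
Let $k\in[T]$ be the last round such that $k=1$ or $b_k<\Lm D^2$. Since $\delta_k\le\norm{\g_k-M_k}D\le2\Gm D$, we have $b_{k+1}\le C$.

For $k<t\le T$ we have $w_t\ge2\Lm$. The point $\x_t$ is the projection of $\xh_t-M_t/w_t$ onto $\X$, so $r_t\le\norm{M_t}/w_t\le\norm{M_t}/\ell_{t-1}(2\norm{M_t})$. Lemma~\ref{lem:local} thus applies to $f_{t-1}$ with $\y=\xh_t$, and
\[
\norm{\g_t-M_t}\le\norm{\nabla f_t(\x_t)-\nabla f_{t-1}(\x_t)}+\norm{\nabla f_{t-1}(\x_t)-\nabla f_{t-1}(\xh_t)}\le v_t+\Lm r_t .
\]
Using $\Lm r_ts_t\le\frac{w_t}4(r_t^2+s_t^2)$, we conclude that
\begin{equation}
\label{eq:delta}
\delta_t\le\Big[v_ts_t-\frac{w_t}4s_t^2\Big]_+\le\min\Big\{v_tD,\ \frac{v_t^2}{w_t}\Big\}\qquad(k<t\le T).
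\end{equation}

\emph{Step 3: the growth of $b_t$.}
Since $2b_t\le w_tD^2$, \eqref{eq:delta} gives $b_{t+1}^2-b_t^2=2b_t\delta_t+\delta_t^2\le2v_t^2D^2$ for $t>k$. Hence $b_{T+1}\le C+D\sqrt{2V_T}$.

Now let $\mu>0$. Since $w_t\ge\mu(t-1)$, \eqref{eq:delta} also gives $b_{T+1}\le C+\frac1\mu\sum_{t=2}^T\frac{v_t^2}{t-1}$. The sum vanishes if $\Gamma=0$. Otherwise put $n=\lfloor V_T/\Gamma^2\rfloor+1$ and separate the terms with $t-1\le n$ from the rest:
\[
\sum_{t=2}^T\frac{v_t^2}{t-1}\le\Gamma^2(1+\ln n)+\frac{V_T}n\le\Lambda_T .
\]
Both claims now follow from Step~1.
\end{proof}

\section{Proofs for Section~\ref{sec:universal}}
\label{app:universal}

\subsection{Proof of Theorem~\ref{thm:meta}}
\label{app:meta}
\begin{proof}
\emph{Step 1: the meta-regret is at most $(1+\ln\frac1{\pi_i})\tau_{T+1}$.}
The number $e^{-\Phi_t(\tau)}$ is the $\pi$-weighted power mean, with exponent $1/\tau$, of the numbers $e^{-S_{t,j}}$. Hence $\Phi_t$ is non-decreasing in $\tau$, and \eqref{eq:tau} yields
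\[
f_t(\x_t)\le\gamma_t+\Phi_t(\tau_{t+1})-\Phi_{t-1}(\tau_t).
\]
Sum over $t$, use $\Phi_0=0$, and keep only the $i$-th term of the sum inside $\Phi_T$:
\[
\sum_{t=1}^Tf_t(\x_t)\le\tau_{T+1}+\Phi_T(\tau_{T+1})\le\tau_{T+1}+S_{T,i}+\tau_{T+1}\ln\frac1{\pi_i}.
\]

\emph{Step 2: the gap of one round.}
The first decisions coincide, so $\gamma_1=0$. Fix $t\ge2$ and write $\tau=\tau_t$. Let $X$ equal $\x_{t,j}$ with probability $p_{t,j}$, so that $\E X=\x_t$. Put
\[
\sigma^2=\E\norm{X-\x_t}^2\le D^2,\qquad h=f_{t-1}-f_t,\qquad Z=h(X)-\E h(X).
\]
By \eqref{eq:p}, $\pi_je^{-S_{t-1,j}/\tau}$ is proportional to $p_{t,j}e^{f_{t-1}(\x_{t,j})/\tau}$. This gives the equality below, and Jensen's inequality in the denominator gives the inequality:
\[
\Phi_{t-1}(\tau)-\Phi_t(\tau)=\tau\ln\frac{\E e^{h(X)/\tau}}{\E e^{f_{t-1}(X)/\tau}}\le\tau\ln\E e^{Z/\tau}-\E f_t(X).
\]
Strong convexity at $\x_t=\E X$ gives $\E f_t(X)\ge f_t(\x_t)+\frac\lambda2\sigma^2$. Hence
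\begin{equation}
\label{eq:gamma}
\gamma_t\le\Big[\tau\ln\E e^{Z/\tau}-\frac\lambda2\sigma^2\Big]_+ .
\end{equation}

The function $h$ is $v_t$-Lipschitz on $\{\x_{t,1},\dots,\x_{t,N}\}$. Indeed, the second entry of the minimum in \eqref{eq:vt} is a Lipschitz constant by the mean value theorem. The first entry is one too, because the convex functions $f=f_t$ and $f=f_{t-1}$ satisfy $\abs{f(\x)-f(\y)}\le\max\{\norm{\nabla f(\x)},\norm{\nabla f(\y)}\}\,\norm{\x-\y}$. With $X'$ an independent copy of $X$, it follows that
\[
\abs Z\le v_tD,\qquad\E Z^2=\tfrac12\E\big(h(X)-h(X')\big)^2\le\tfrac12v_t^2\,\E\norm{X-X'}^2=v_t^2\sigma^2 .
\]
Recall that $e^z\le1+z+z^2$ for $\abs z\le1$, and that $\E Z=0$. If $\tau\ge v_tD$, we therefore have $\tau\ln\E e^{Z/\tau}\le\E Z^2/\tau$. So \eqref{eq:gamma} gives
\begin{equation}
\label{eq:key}
\gamma_t\le v_tD\quad\text{always},\qquad\quad
\gamma_t\le\sigma^2\Big[\frac{v_t^2}{\tau_t}-\frac\lambda2\Big]_+\quad\text{if }\tau_t\ge v_tD .
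\end{equation}

\emph{Step 3: the growth of $\tau_t$.}
We have $\tau_t\gamma_t\le v_t^2D^2$, by the first bound in \eqref{eq:key} if $\tau_t<v_tD$ and by the second otherwise. Thus $\tau_{t+1}^2-\tau_t^2=2\tau_t\gamma_t+\gamma_t^2\le3v_t^2D^2$, and $\tau_{T+1}\le\varepsilon+D\sqrt{3V_T}$.

If $\lambda>0$, then \eqref{eq:key} shows that $\gamma_t=0$ whenever $\tau_t\ge\Gamma D+2\Gamma^2/\lambda$, and that no increment exceeds $\Gamma D$. Thus $\tau_{T+1}\le\varepsilon+2\Gamma D+2\Gamma^2/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Since $M_1=0$, every base-learner first plays the common initial point, so Theorem~\ref{thm:meta} applies.

\emph{Convex functions.} Use \eqref{eq:decomp} with $i=1$, for which $\mu_1=0$ and $\pi_1=\frac12$. By Theorems~\ref{thm:meta} and~\ref{thm:base},
\[
\Reg_T\le(1+\ln2)\big(\varepsilon+D\sqrt{3V_T}\big)+2C+2D\sqrt{2V_T}\le6D\sqrt{V_T}+4C .
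\]

\emph{Strongly convex functions.} Since $\mu_2=\frac12$ and $\mu_N\le\frac1T$, some $i\ge2$ has $\lambda/2\le\mu_i\le\lambda$. The losses are then $\mu_i$-strongly convex, so Theorem~\ref{thm:base} bounds the base-regret by $2C+4\Lambda_T/\lambda$. Also $i+1\le\log_2(8/\lambda)$ and $\pi_i\ge(i+1)^{-2}$, so $1+\ln\frac1{\pi_i}\le K_\lambda$. Theorem~\ref{thm:meta} bounds the meta-regret by $K_\lambda(\varepsilon+2\Gamma D+2\Gamma^2/\lambda)$, and \eqref{eq:decomp} gives the claim.
\end{proof}

\section{Proof for Section~\ref{sec:app}}
\label{app:sea}
\begin{proof}[Proof of Corollary~\ref{cor:sea}]
For $t\ge2$ we have $\sup_\x\norm{\nabla f_t(\x)-\nabla f_{t-1}(\x)}^2\le3(a_t+c_t+a_{t-1})$. Hence $\E V_T\le6A$ and $\E\Gamma^2\le6A_{\max}$. The map $(p,q)\mapsto p\ln(1+q/p)$, extended by $0$ at $p=0$, is non-decreasing in each argument on $[0,\infty)^2$. It is also concave, being the perspective of a concave function. Both bounds of Theorem~\ref{thm:main} are therefore concave and non-decreasing in $(V_T,\Gamma^2,C)$, and Jensen's inequality gives the claim.
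\end{proof}

\end{document}
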